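# An 11/8-Approximation for the Windy Postman Problem

Claude

*Autonomous unpublished manuscript*

The *windy postman problem* asks for a cheapest closed walk through all edges of a graph in which the two directions of an edge may have different costs. Win's relaxation $O(G)$, defined by flow and odd-cut constraints, is exact on series-parallel graphs. We bound its error on all graphs: for every connected graph $G$ and every $x\in O(G)$, the vector $1.374\,x$ is a convex combination of tours. The proof gives a deterministic polynomial-time $11/8$-approximation algorithm for the windy postman problem and for the mixed postman problem, with arbitrary nonnegative costs. This improves the ratio $3/2$ of Raghavachari and Veerasamy (1999a,b). We also show that both problems are APX-hard.

**Keywords:** windy postman problem, mixed postman problem, approximation algorithms, integrality gap, odd cuts

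## 1 Preliminaries

Graphs may have loops and parallel edges. Each edge $e$ of $G=(V,E)$ gives two opposite arcs $e^+$ and $e^-$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $d(S)=|\delta(S)|$. We call $S$ *odd* if $d(S)$ is odd, that is, if $S$ contains an odd number of vertices of odd degree. For real numbers, $a_+$ denotes $\max\{a,0\}$, and $a\equiv b$ means that $a-b$ is an even integer.

For $t\in\mathbb R^E$, let $\partial t(v)$ be the sum of $t_e$ over the arcs $e^+$ leaving $v$, minus the sum over the arcs $e^+$ entering $v$. We call $t$ a *flow* if $\partial t=0$.

Suppose that $\partial t$ is integral. A *rounding* of $t$ is an integral vector $g$ with $\partial g=\partial t$ and $\lfloor t_e\rfloor\le g_e\le\lceil t_e\rceil$ for all $e$. By the integrality theorem for network flows, $t$ is the expectation of a random rounding, and a linear function can be minimized over all roundings in polynomial time.

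We need some standard facts about electrical networks; see Lyons and Peres (2016). Consider a connected loopless graph with conductances $w_e>0$ and Laplacian $L$, and let $L^\dagger$ be the pseudoinverse of $L$.

- If $b(V)=0$, the minimum of $\sum_e s_e^2/w_e$ subject to $\partial s=b$ is the *energy* $b^\top L^\dagger b$. It is attained by sending $w_e(\pi_u-\pi_v)$ from $u$ to $v$ along each edge $e=uv$, where $\pi=L^\dagger b$.
- The *effective resistance* $R_e$ of $e=uv$ is the energy of $\chi_u-\chi_v$, where $\chi_u$ is the unit vector of $u$. It is at least $1/w(\delta(u))$.
- When all conductances are $1$, $R_e$ is the fraction of spanning trees that contain $e$ (Kirchhoff).

## 2 The Windy Postman Problem

Let $G$ be connected, with nonnegative rational costs $c$ on its arcs. The windy postman problem, introduced by Minieka (1979), is to find a cheapest closed walk that uses at least one arc of every edge. In the *mixed postman problem*, some edges may be used in one direction only and the others have symmetric costs. Both problems are NP-hard (Papadimitriou, 1976; Guan, 1984).

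Following Win (1987, 1989), let $Q(G)$ be the set of nonnegative vectors $x$, indexed by the arcs, such that

$$
\begin{aligned}
&(x_{e^+}-x_{e^-})_{e\in E}\ \text{ is a flow}, &&(1)\\
&x_{e^+}+x_{e^-}\ge 1\quad\text{for all } e\in E. &&(2)
\end{aligned}
$$

By Euler's theorem, the integral points of $Q(G)$ are the arc multiplicities of the feasible walks. We call them *tours* and denote their convex hull by $P(G)$. The *excess* of an edge is $y_e=x_{e^+}+x_{e^-}-1$. Let $O(G)$ consist of the points of $Q(G)$ that satisfy the *odd-cut constraints*

$$
y(\delta(S))\ge 1\quad\text{for all odd } S\subseteq V. \qquad (3)
$$

Then $P(G)\subseteq O(G)$.

**Theorem 1 (Grötschel and Win, 1992)** *Linear functions can be optimized over $O(G)$, and hence over its faces, in polynomial time.*

We have $O(G)=P(G)$ when all degrees are even (Win, 1989) and when $G$ is series-parallel (Zaragoza Martínez, 2005). For general graphs, Frederickson (1979) gave a $5/3$-approximation algorithm for the mixed problem, and Win (1989) gave a $2$-approximation algorithm for the windy problem. Raghavachari and Veerasamy (1999a,b) obtained $3/2$ for both. We know of no better published ratio. The recent result of Li et al. (2026) below $3/2$ concerns the rural postman problem with symmetric costs.

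We prove that $1.374\cdot O(G)\subseteq P(G)$ for every connected $G$, and we obtain the ratio $11/8$ (Theorem 9). The proof has two parts. In Section 3 we turn the odd-cut constraints into a real vector that corrects the parity of every degree and is small wherever the excess is small. In Section 4 we round this vector together with a multiple of the flow (1). The rounding determines an Eulerian subgraph, around which we push flow in a random direction. The rounding error is itself a flow, and adding a multiple of it keeps this push from reversing any edge that $x$ uses in one direction only.

## 3 Parity Corrections

A *parity correction* of a graph is a vector $s\in\mathbb R^E$ such that $\partial s(v)\equiv d(v)$ for every vertex $v$. For an odd integer $q$, a graph is *odd-$q$-connected* if $d(S)\ge q$ for all odd sets $S$. We show that such a graph has a parity correction with entries at most about $2/q$ in absolute value.

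Small parity corrections are another way of describing circular flows. Bounds of order $1/q$ follow from Lovász et al. (2013). The constant $2$ corresponds to the recent theorem of Jafari (2026) on circular flows in $(4k+2)$-edge-connected graphs, which suggested the statement below, and we claim no priority for it. We need a version that is algorithmic and assumes only odd cuts to be large, so we give a full proof. The idea of choosing conductances to control spanning tree marginals was used in routing by Asadpour et al. (2017).

To *split off* two edges $va$ and $vb$ is to replace them by one edge $ab$.

**Lemma 2 (Zhang, 2002)** *Let $H$ be loopless and odd-$q$-connected, and let $v$ be a vertex with $d(v)\notin\{0,q\}$. Then two edges at $v$ can be split off so that the graph remains odd-$q$-connected.*

**Proof.** The hypotheses give $d(v)\ge2$. Call a set $X$ *tight* if $v\notin X$ and $d(X)=q$. Splitting off $va$ and $vb$ fails only if some tight set contains both $a$ and $b$.

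No tight set $X$ contains all neighbours of $v$. Otherwise $d(X\cup\{v\})=q-d(v)$. This number is negative if $d(v)$ is odd, and it is odd and smaller than $q$ if $d(v)$ is even.

Fix an edge $va$, and let $X$ and $Y$ be tight sets containing $a$. Because of the edge $va$,
$$2q=d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)+2 .$$
The sets $X\setminus Y$ and $Y\setminus X$ have the same parity, so neither is odd. Hence $X\cap Y$ and $X\cup Y$ are odd, and submodularity shows that $X\cup Y$ is tight.

Thus the tight sets containing $a$, if there are any, all miss some neighbour $b$ of $v$, and we split off $va$ and $vb$. If there are none, any second edge at $v$ will do. □

From now until Theorem 5, fix an odd integer $q\ge5$ and a rational $\varepsilon\in(0,1]$. Put
$$p=2(1+\varepsilon)/q<1,\qquad W=\lceil(6q)^{1/\varepsilon}\rceil .$$

**Lemma 3** *Given a nonempty loopless $q$-regular graph $H$, we can find in polynomial time a connected subgraph $K$ with at least one edge, and conductances $w_e\in\{1,\dots,W\}$, such that $w_eR_e\le p$ for all $e\in E(K)$. Here $R_e$ is computed in $K$.*

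**Proof.** Let $H$ have $n$ vertices and $m=qn/2$ edges. Start with $w_e=W$ for all $e$, and regard $e$ as $w_e$ parallel copies of unit conductance. As long as some edge has $w_e\ge1$ and $w_eR_e>p$, with $R_e$ computed in its current component, delete one copy of it. There are at most $mW$ steps. If any copy survives, its component is the required $K$.

Suppose that all copies are deleted. Let $Z$ be the number of maximal spanning forests of the current multigraph. A rooted forest is determined by the parent edge of each vertex, so initially $Z\le(qW+1)^n\le(2qW)^n$. At the end $Z=1$.

Deleting a bridge leaves $Z$ unchanged, and this happens fewer than $n$ times. By Kirchhoff's theorem, every other deletion multiplies $Z$ by $1-R_e\le\exp(-p/w_e)$. The sum of $1/w_e$ over all steps is at least $m\ln W$. Therefore
$$0\le n\ln(2qW)-p(m\ln W-n)\le n\bigl(1+\ln(2q)-\varepsilon\ln W\bigr).$$
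The right side is negative by the choice of $W$, a contradiction. □

**Lemma 4** *Let $K$ be as in Lemma 3, and let $a\in\mathbb Q^{V(K)}$ satisfy $a(V(K))\equiv0$. We can find in polynomial time a vector $s\in\mathbb Q^{E(K)}$ such that $\partial s(v)\equiv a_v$ for all $v$ and $|s_e|\le(1+\varepsilon)p$ for all $e$.*

**Proof.** Working inwards from the leaves of a spanning tree, choose a vector with entries in $[-1,1]$ that satisfies all the congruences. The last congruence holds because $a(V(K))\equiv0$. Let $b$ be the image of this vector under $\partial$. The energy of $b$ is at most $|V(K)|$.

Put $\pi=L^\dagger b$. If some edge $e=uv$ has $\pi_u-\pi_v>(1+\varepsilon)R_e$, replace $b$ by $b-2(\chi_u-\chi_v)$ and repeat. This preserves the congruences, and it changes the energy by
$$-4(\pi_u-\pi_v)+4R_e<-4\varepsilon R_e\le-\frac{4\varepsilon}{qW}.$$
So the process stops after $O(|V(K)|)$ steps. The vector $s$ of minimum energy with $\partial s=b$ then satisfies
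$$|s_e|=w_e|\pi_u-\pi_v|\le(1+\varepsilon)w_eR_e\le(1+\varepsilon)p. \qquad\square$$

**Theorem 5** *Given an odd-$q$-connected graph $H$, we can find in polynomial time a parity correction $s$ with $|s_e|\le2(1+\varepsilon)^2/q$ for all $e$.*

**Proof.** We use induction on the number of edges. Give loops the value $0$, and delete all loops and isolated vertices. If nothing remains, we are done.

*Irregular case.* Suppose that some vertex $v$ has $d(v)\ne q$. Split off $va$ and $vb$ as in Lemma 2, and apply induction. Send the value of the new edge $ab$ along the path $a,v,b$. This changes neither $\partial s$ nor the parity of any degree.

*Regular case.* Suppose that $H$ is $q$-regular. Take $K$ from Lemma 3, delete all edges with both ends in $V(K)$, and identify $V(K)$ to a single vertex. The resulting graph is odd-$q$-connected. Let $s'$ be its parity correction given by induction, extended by zero to the deleted edges.

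For $v\in V(K)$, put $a_v=d(v)-\partial s'(v)$, computed in $H$. The congruence at the identified vertex gives $a(V(K))\equiv0$. Adding the vector of Lemma 4 to $s'$ gives the required parity correction.

A pair to split off can be found by testing all pairs with the minimum odd cut algorithm of Padberg and Rao (1982). Each use of Lemma 4 multiplies the common denominator by at most a Laplacian cofactor, which is at most $(2qW)^{|V(H)|}$. Hence all numbers have polynomial size. □

**Corollary 6** *Fix a rational $\eta>0$. For every $x\in O(G)$ with excess $y$, there is a parity correction $s$ of $G$ such that*
$$|s_e|\le\min\{1,\,2(y_e+\eta)\}\quad\text{for all } e\in E.$$
*If $x$ is rational, $s$ can be found in polynomial time.*

**Proof.** Choose $\varepsilon$ and $q$ so that $(1+\varepsilon)^2(1+2/q)\le1+\eta$. Let $\bar y_e=\min\{y_e,1\}$. Then $\bar y$ still satisfies (3). Replace each edge $e$ by $n_e$ parallel copies, where $n_e$ is the least odd integer with $n_e\ge q\bar y_e$. The new graph has the same odd sets as $G$, so it is odd-$q$-connected.

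Apply Theorem 5, and let $s_e$ be the sum of the values on the copies of $e$. Then $s$ is a parity correction of $G$, and
$$|s_e|\le2(1+\varepsilon)^2(\bar y_e+2/q)\le2(\bar y_e+\eta).$$
Finally, whenever $|s_e|>1$, add an even integer to bring $s_e$ into $[-1,1]$. This preserves the congruences. □

## 4 Rounding the Odd-Cut Relaxation

We first record the cost of turning a flow into a tour. Define
$$
\tau^-(a)=\begin{cases}(1-a)_+ & \text{if } a\ge0,\\ \max\{1,-a\} & \text{if } a\le0,\end{cases}
\qquad \tau^+(a)=\tau^-(-a).
$$
Note that $\tau^+(a)-\tau^-(a)=a$. Also, $\tau^-$ is nonincreasing and $\tau^-(a)\le(1-a)_+$ for all $a$. For a flow $F$, let $\tau(F)$ be the vector with entry $\tau^\pm(F_e)$ on the arc $e^\pm$.

**Lemma 7** *If $F$ is a flow, then $\tau(F)\in P(G)$. If $F$ is rational, a tour of cost at most $c^\top\tau(F)$ can be found in polynomial time.*

**Proof.** If $F$ is integral, then $\tau(F)$ is a tour: it follows $F$ and uses each edge with $F_e=0$ once in each direction. The functions $\tau^\pm$ are affine between consecutive integers. Hence in general $\tau(F)=\mathbb E\,\tau(g)$ for a random rounding $g$ with mean $F$, and $c^\top\tau(g)$ is an affine function of the rounding $g$. □

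Fix the constants
$$\lambda=1.374,\qquad \beta=\tfrac{3}{10}\lambda=0.4122,\qquad \theta=4\beta-1=0.6488 .$$
The next lemma analyses the rounding on a single edge.

**Lemma 8** *Let $x^+,x^-\ge0$, and put $f=x^+-x^-$ and $y=x^++x^--1$. Suppose that $|s|\le\min\{1,2y\}$, and put*
$$t=\tfrac43f+s,\qquad u=2f-s .$$
*Let $g\in\{\lfloor t\rfloor,\lceil t\rceil\}$ be random with mean $t$. Given $g$, let $h=0$ if $g$ is odd, and let $h$ be uniform in $\{-1,1\}$ if $g$ is even. Then $F=\beta(u+g)+\theta h$ satisfies*
$$\mathbb E\,\tau^+(F)\le\lambda x^+\quad\text{and}\quad\mathbb E\,\tau^-(F)\le\lambda x^- .$$

**Proof.** We have $\mathbb EF=\beta(u+t)=\lambda f$, so the two inequalities are equivalent. Exchanging $x^+$ with $x^-$ and negating $s$, $g$ and $h$ negates $F$. We may therefore assume $f\ge0$ and prove only the second inequality. Then
$$u\ge-1,\qquad t\ge-1,\qquad u+t\ge0,\qquad 2u=3t-5s\le3t+5. \qquad (4)$$

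Since $2x^-=1-f+y\ge1-f+|s|/2$, the number $\lambda x^-$ is at least each of $0$, $A$ and $B(t)$, where
$$
A=\frac\lambda2\Bigl(1-f+\frac s2\Bigr)=\frac{5\beta}6(2-u),\qquad
B(t)=\frac\lambda2\Bigl(1-f-\frac s2\Bigr)=\beta\Bigl(\frac53-\frac u6-t\Bigr).
$$
For fixed $u$, we regard the last expression as an affine function $B$ of $t$. For an integer $j$, let $m_j$ be the expectation of $\tau^-(F)$ when $g=j$. It depends only on $u$. We first prove three estimates.

*(a) If $u\ge-1$ and $j\ge1$, then $m_j\le A_+$.*

Since $m_{j+2}\le m_j$, it suffices to consider $j=1$ and $j=2$. The function $m_1=(1-\beta-\beta u)_+$ is convex. At $u=-1$ it equals $1$, while $A=5\beta/2>1$. It vanishes for $u\ge3/2$, and in particular for $u\ge2$. Thus $m_1\le A_+$.

For $j=2$, the larger value of $F$ is at least $5\beta-1>1$, and the smaller value is $1-\beta(2-u)$. Hence $m_2\le\frac\beta2(2-u)_+\le A_+$.

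*(b) If $-1\le u\le0$, then $m_0\le A$.*

Here $m_0=\frac12\bigl(1-\theta-\beta u+\max\{1,\theta-\beta u\}\bigr)$ is convex. At $u=-1$ it equals $\frac12+\beta<5\beta/2$. At $u=0$ it equals $1-\theta/2<5\beta/3$.

*(c) If $0\le u\le4$, then $m_0\le B(0)$ and $m_{-1}\le B(-1)$.*

Here
$$m_0=\tfrac12(1-\theta-\beta u)_++\tfrac12\min\{1,\beta(4-u)\}. \qquad (5)$$
On $[0,2]$, replace the minimum by $1$. The resulting convex function equals $1-\theta/2<5\beta/3$ at $u=0$, and $\frac12<4\beta/3$ at $u=2$. So it is at most $B(0)$. On $[2,4]$ we have $m_0\le\frac\beta2(4-u)\le B(0)$.

Next, $m_{-1}=\min\{1,(1-\beta(u-1))_+\}$ and $B(-1)=\frac{5\beta}2-\frac\beta6(u-1)>0$. For $u\le1$ we have $B(-1)\ge1$, and for $u\ge1$ we have $B(-1)\ge1-\beta(u-1)$. This proves (c).

We now bound $\mathbb E\,m_g$. If $t\ge1$, then (a) suffices. Otherwise $u<4$ by (4). If $t\le0$, then $u\ge0$ and $g\in\{-1,0\}$, so (c) gives $\mathbb E\,m_g\le\mathbb E\,B(g)=B(t)$.

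Suppose then that $0<t<1$, so that $\mathbb E\,m_g=M(t)$, where $M(t)=(1-t)m_0+tm_1$. If $u\le0$, then (a) and (b) give $M(t)\le A$. If $u\ge3/2$, then $m_1=0\le B(1)$, and (c) gives $M(t)\le B(t)$.

There remains $0<u<3/2$. Put $t_0=2u/3\in(0,1)$, so that $B(t_0)=A$. We know that $M(0)\le B(0)$ and $M(1)\le A$. It is enough to prove $M(t_0)\le A$, because then the affine function $M$ is at most $B$ on $[0,t_0]$ and at most $A$ on $[t_0,1]$.

If $\beta u\le1-\theta$, then $m_0=1-\theta/2-\beta u/2$ by (5), and $m_1=1-\beta-\beta u$. Therefore
$$
A-M(t_0)=\frac{\lambda+\theta-2}2-\frac{\theta-\beta}3u+\frac\beta3u^2
\ \ge\ \frac{\lambda+\theta-2}2-\frac{(\theta-\beta)^2}{12\beta}.
$$
The first term on the right is $0.0114$ and the subtracted term is less than $0.01132$, so the difference is positive.

If $\beta u>1-\theta$, then $m_0\le\frac12$ and $m_1\le\beta(\frac32-u)$. Thus $M(t_0)\le(1-\frac23u)(\frac12+\beta u)$, and
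$$
A-M(t_0)\ge\Bigl(\frac{5\beta}3-\frac12\Bigr)-\Bigl(\frac{11\beta}6-\frac13\Bigr)u+\frac{2\beta}3u^2
\ \ge\ 0.187-0.43u+0.27u^2 .
$$
The last polynomial has negative discriminant, so it is positive. □

We can now prove the main result.

**Theorem 9** *Let $G$ be a connected graph and let $x\in O(G)$. Then $1.374\,x\in P(G)$. Moreover, given a rational $x\in O(G)$ and rational costs $c\ge0$, a tour of cost at most $\frac{11}8c^\top x$ can be found in deterministic polynomial time.*

**Proof.** Fix a rational $\eta>0$, and take $s$ from Corollary 6. Put $x'=(1+\eta)x$. Its excess satisfies $y'_e\ge y_e+\eta$, so $|s_e|\le\min\{1,2y'_e\}$. Let $f$ be the flow given by $f_e=x'_{e^+}-x'_{e^-}$.

The vector $t=\frac43f+s$ has $\partial t=\partial s$, which is integral. Let $g$ be a random rounding of $t$ with mean $t$. Since $\partial g(v)\equiv d(v)$ for every $v$, the edges with $g_e$ even form a subgraph in which all degrees are even. An Eulerian orientation of this subgraph gives a flow that is $\pm1$ on its edges and $0$ elsewhere. Let $h$ be this flow or its negative, each with probability $\frac12$. Define
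$$F=2\beta f+\beta(g-s)+\theta h. \qquad (6)$$
Each of $f$, $g-s$ and $h$ is a flow, so $F$ is a flow. Lemma 8 applies to every edge and gives
$$\mathbb E\,\tau(F)\le\lambda x'. \qquad (7)$$

By Lemma 7, $\mathbb E\,\tau(F)\in P(G)$. The difference between the two sides of (7) is nonnegative and satisfies (1), so it is a nonnegative combination of directed cycles. Adding a directed cycle to a tour gives a tour. Hence $\lambda(1+\eta)x\in P(G)$. As the integer hull of a rational polyhedron, $P(G)$ is closed, and letting $\eta\to0$ gives $\lambda x\in P(G)$.

For the algorithm, take $\eta=1/1374$, so that $\lambda(1+\eta)=11/8$. Given $g$, the expected contribution of an edge $e$ to $c^\top\tau(F)$ depends only on $g_e$, which takes at most two values. Thus $\mathbb E[c^\top\tau(F)\mid g]$ is an explicit affine function of $g$. Choose a rounding $g$ that minimizes it, and then choose the better of the two signs of $h$. By (7), the resulting flow satisfies $c^\top\tau(F)\le\frac{11}8c^\top x$. Lemma 7 provides the tour. □

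**Corollary 10** *The windy postman problem and the mixed postman problem have deterministic polynomial-time $11/8$-approximation algorithms.*

**Proof.** For the windy problem, minimize $c^\top x$ over $O(G)$ by Theorem 1, and apply Theorem 9.

For a feasible instance of the mixed problem, minimize over the face of $O(G)$ on which all forbidden arcs have value $0$. Then give each forbidden arc a cost greater than $\frac{11}8c^\top x$. This leaves $c^\top x$ unchanged, so the tour of Theorem 9 uses no forbidden arc. □

## 5 Hardness of Approximation

We now show that the ratio cannot be brought arbitrarily close to $1$ unless P = NP.

Let $H$ be a connected simple cubic graph with $n$ vertices and independence number $\alpha(H)$. Fix a cyclic order of the edges at each vertex. We build a mixed graph $G_H$ as follows.

- For each edge $e=uv$ of $H$, take two vertices $e_u$ and $e_v$, joined by an undirected edge of cost $2$.
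- Whenever $e'$ follows $e=uv$ in the order at $v$, add a one-way arc of cost $1$ from $e_u$ to $e'_v$. This arc *belongs to* $v$.

Three arcs belong to each vertex $v$. Each edge of $H$ at $v$ meets two of them, and any two edges at $v$ share one.

**Lemma 11** *The minimum cost of a tour of $G_H$ is $9n-3\alpha(H)$. From a tour of cost $C$ we can find in polynomial time an independent set of $H$ of size at least $(9n-C)/3$.*

**Proof.** Consider a tour. We may assume that it uses each undirected edge as few times as its net flow allows. Charge to each edge $e=uv$ of $H$ the cost paid on $e_ue_v$, plus half the cost paid on the four arcs meeting $e_u$ or $e_v$. The charges sum to the cost of the tour.

Name the ends of $e$ so that the net flow $\varphi$ from $e_v$ to $e_u$ is nonnegative. If the two arcs of $u$ at $e$ are used $i$ and $j$ times, then the two arcs of $v$ at $e$ are used $i+\varphi$ and $j+\varphi$ times. The charge of $e$ is therefore
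$$i+j+4\ \text{ if }\varphi=0,\qquad\qquad i+j+3\varphi\ \text{ if }\varphi\ge1 .$$
It is at least $6$, except that it is $5$ when $i=j=\varphi=1$. In that case we say that $v$ *wins* $e$.

Given an independent set $I$, use the arcs of the vertices in $I$ twice and all other arcs once. This defines a tour in which $3|I|$ edges have charge $5$ and the others have charge $6$. Its cost is $9n-3|I|$.

Conversely, take a tour of cost $C$, and let $n_k$ be the number of vertices that win exactly $k$ edges. If $v$ wins exactly two edges, all its arcs are used twice. Its third edge then has charge at least $7$, and has charge $8$ if its other end also wins exactly two edges. Hence
$$C\ge9n-(n_1+2n_2+3n_3)+n_2=9n-(n_1+n_2+3n_3).$$

If $v$ wins $uv$, then $u$ wins no edge, since every edge at $u$ meets an arc of $u$ that is used only once. So a vertex that wins three edges has no winning neighbour. Likewise, the vertices that win one or two edges induce a subgraph of maximum degree at most $2$. A greedy choice gives an independent set of size at least $n_3+(n_1+n_2)/3\ge(9n-C)/3$. □

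**Theorem 12** *The mixed postman problem is APX-hard, even on cubic graphs with costs $1$ and $2$. The windy postman problem is APX-hard on cubic graphs.*

**Proof.** The maximum independent set problem is APX-hard on cubic graphs (Alimonti and Kann, 2000), and components can be treated separately. Since $\alpha(H)\ge n/4$, we have $9n-3\alpha(H)\le33\alpha(H)$. Thus Lemma 11 is an L-reduction.

For the windy problem, give each forbidden direction the cost $9n+1$. A tour that uses such a direction can be replaced by the tour of cost $9n$ obtained from $I=\emptyset$. □

## 6 Conclusions

The construction of Section 5 also bounds the integrality gap from below. Let $H=K_4$ with vertex set $\mathbb Z_4$, and order the neighbours of $v$ as $(v-1,v+1,v+2)$. The arcs of $G_H$ form two disjoint directed cycles, of lengths $4$ and $8$, which cover all vertices.

Give each one-way arc the value $\frac32$, and give each direction of an undirected edge the value $\frac12$. Since $G_H$ is cubic, an odd set has odd cardinality. It is therefore not a union of these cycles, and at least two one-way arcs cross it. So this vector lies in $O(G_H)$. Its cost is $30$, while every tour costs at least $33$ by Lemma 11.

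**Corollary 13** *The worst-case integrality gap of $O(G)$, over all connected graphs and nonnegative costs, lies between $1.1$ and $1.374$.*

We do not know its exact value, nor whether it is at most $4/3$. The algorithm runs in polynomial time, but the constant $W$ of Section 3 makes it impractical as stated. Apart from solving the relaxation and finding the parity correction, it needs only an Eulerian orientation and two minimum-cost flow computations.
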